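\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}

\def\I{\mathbb{I}}
\def\R{\mathbb{R}}
\def\Eb{\mathbf{E}}
\def\Hc{\mathcal{H}}
\def\Tc{\mathcal{T}}
\def\Ec{\mathcal{E}}
\def\eps{\varepsilon}

\begin{document}

\title{How much are market orders worth to a market maker?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study by how much market orders can multiply the long-run value of a market maker in the
limit order book model of Guilbaud and Pham. The mid price is a martingale, the inventory
penalty is quadratic, rebates do not exceed fees, and the spread is a Markov chain driven by a
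tick-time clock of constant intensity $\lambda$. The answer is expressed through
$K=\lambda/\nu$, where $\nu$ is the smallest execution intensity of a limit order.

If the bid and ask intensities are equal, the factor is at most $1+K$, and this constant is
optimal. The bound requires that $K$ or the penalty exceed an explicit threshold, and either
that market orders only reduce the inventory or that price improvement satisfy an explicit
condition. The symmetrized calibration of Guilbaud and Pham meets these requirements.

If the two sides may differ, the order of magnitude changes. Among all books whose execution
intensities lie between $\nu$ and $\lambda$, with $K\geq2$, the largest factor is $K^{3/2}$ up
to absolute constants. This order is reached when one-sided order flow comes in bursts of about
$\sqrt K$ ticks.
\end{abstract}

\section{Introduction}

A participant in a limit order book can trade in two ways. With a \textit{limit order} she
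earns a fraction of the spread, but has to wait for a counterpart. With a \textit{market order}
she trades at once, but pays half of the spread. A market maker lives on orders of the first
kind. If she has no view on the price, each order of the second kind is a loss when marked to
the mid price. It can only be useful indirectly, by cutting her inventory risk or by making
room for later executions.

The inventory models of \cite{AS,GLF} use limit orders only. Both kinds of orders appear in the
portfolio problem of \cite{KS}, in the foreign exchange model of \cite{Ve}, and in
\cite{LV}. The paper \cite{KM} finds the leading-order policy and value of a liquidity provider
when spreads are small and executions are frequent, and \cite{GP2} gives a priori bounds on the
value function in a one-tick pro-rata book. The work closest to ours is that of Guilbaud and
Pham \cite{GP}. There the spread is a Markov chain which moves at the ticks of a Poisson
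clock, and the agent chooses her order sizes and may improve the best quote by one tick. Their
optimal strategy is compared numerically with the best strategy \textit{without market orders},
and gains about $6\%$ in mean terminal wealth in the main test. In the recent simulations of
\cite{CW}, a learning market maker hardly uses market orders at all. These observations concern
particular parameters. We know of no result which says how large the gain can be, or which
features of the book make it large.

In this paper we address this question in the model of \cite{GP}, with price improvement, size
limits and fees all retained. The clock has a constant intensity $\lambda$, the mid price is a
martingale, and rebates do not exceed fees. Let $\Lambda$ and $\Lambda^w$ be the long-run values
of the mean-quadratic criterion with and without market orders. Let $\nu$ be the smallest
execution intensity, so that $K=\lambda/\nu$ bounds the mean number of ticks for which a limit
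order waits. We prove the following.

\begin{itemize}
\item \textit{Symmetric books.} Suppose that the bid and ask intensities are equal, that $K$ or
the penalty is above an explicit threshold, and that market orders only reduce the inventory.
Then
\[
\Lambda\;\leq\;(1+K)\,\Lambda^w,
\]
and the constant cannot be lowered. The restriction on market orders may be replaced by a
condition on price improvement, which holds for the symmetrized data of \cite{GP}.
\item \textit{General books.} Suppose only that the execution intensities lie in
$[\nu,\lambda]$, with $K\geq2$. Then the supremum of $\Lambda/\Lambda^w$ is of order
$K^{3/2}$, whereas it is of order $K$ over the symmetric books of this class.
\end{itemize}

The factors $1+K$ and $K^{3/2}$ involve neither the range of the spread nor its transition
matrix. The first has a simple reading: a position which could be closed at the next tick must
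instead be carried until the next execution. The second comes from another effect. When a run
of profitable executions occurs on one side only, an agent with market orders can use each of
them, while an agent without them is filled once and then has no room left. Her other option is
to take the opposite position during the run, at the risk that it stops. These two responses
perform equally poorly for runs of about $\sqrt K$ ticks.

The paper is organized as follows. Section 2 recalls the model and gives a verification lemma.
Section 3 treats symmetric books, and Section 4 general ones. In Section 5 we check our
assumptions on the parameters estimated in \cite{GP}.

\section{The market-making framework}

\subsection{Mid price, spread and tick-time clock}

The mid price $P$ is a square-integrable martingale. The spread is $\delta I_t$, where
$\delta>0$ is the tick size and $I$ is a Markov chain on a finite set $\I$ of positive
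integers. It jumps at the times of a Poisson clock of constant intensity $\lambda>0$, according
to an irreducible matrix $(\rho_{ij})$ with zero diagonal. We write $\pi$ for its invariant law
and
\[
R_i\psi\;=\;\lambda\sum_{j}\rho_{ij}(\psi_j-\psi_i)
\]
for its generator.

\subsection{Make and take strategies}

\textit{Limit orders.} On each side the agent chooses, in a predictable way, one quote $q$ and
one size in $[0,\bar\ell]$. Here $q=0$ is the best quote, and $q=1$ is the quote improved by one
tick, which is available only when $i>1$. In state $i$, her bid and ask orders are executed in
full at the jumps of Cox processes $N^b$ and $N^a$. Their intensities $\lambda_i^b(q)$ and
$\lambda_i^a(q)$ are positive and nondecreasing in $q$. No two of $N^b$, $N^a$, $I$ jump
together. We call every jump of $N^b$ or $N^a$ an \textit{execution}, even if the posted size
is zero. We set
\[
\nu=\min_{i}\min\{\lambda_i^b(0),\lambda_i^a(0)\},\qquad K=\lambda/\nu .
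\]

\textit{Market orders.} At stopping times $\tau_n$ the agent may trade quantities
$\zeta_n\in[-\bar e,\bar e]$, for a fixed fee $\eps\geq0$ each. On every bounded time interval
these orders are finitely many, and their total volume is square-integrable.

Relative to the mid price, an executed limit order earns $h_i^q$ per share and a market order
costs $k_i$ per share, where
\[
h_i^q=\frac{i\delta}{2}-q\delta+r,\qquad k_i=\frac{i\delta}{2}+r' .
\]
We assume throughout that the rebate $r$ and the fee $r'$ satisfy $0\leq r\leq r'$, so that
\begin{equation}\label{hk}
0\leq h_i^q\leq k_i .
\end{equation}
A \textit{book} is a choice of $\I$, $(\rho_{ij})$ and the execution intensities.

\subsection{Long-run control problem}

The inventory $Y$ starts from zero. Let $\gamma>0$, and let $g$ be even, continuous and
nondecreasing on $\R_+$, with $g(0)=0$. For quotes $Q^b,Q^a$ and sizes $L^b,L^a$, put
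\[
G_t=\int_0^t h_{I_u}^{Q_u^b}L_u^b\,dN_u^b+\int_0^t h_{I_u}^{Q_u^a}L_u^a\,dN_u^a
-\sum_{\tau_n\leq t}\big(k_{I_{\tau_n}}|\zeta_n|+\eps\big)-\gamma\int_0^t g(Y_u)\,du .
\]
Since $\int Y_-\,dP$ has mean zero, the mean criterion with inventory penalty of \cite{GP} is
\[
J_T=\Eb\big[G_T-k_{I_T}|Y_T|\big],
\]
up to the constant fee of the final liquidation. We define
\[
\Lambda=\Lambda(\gamma,\bar\ell)=\limsup_{T\to\infty}\frac1T\sup J_T ,
\]
and we define $\Lambda^w$ in the same way over strategies with no market order other than the
final liquidation. Clearly $\Lambda^w\leq\Lambda$. When $g(y)=y^2$, multiplying all sizes by
$c>0$ shows that
\begin{equation}\label{scaling}
\Lambda^w(\gamma/c,c\bar\ell)=c\,\Lambda^w(\gamma,\bar\ell).
\end{equation}
Also, buying and selling $x$ shares in turn at the best quotes gives
\begin{equation}\label{positive}
\Lambda^w\geq\max_{0\leq x\leq\bar\ell}\Big(\frac{\nu\delta}{2}x-\gamma x^2\Big)>0 .
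\end{equation}

Upper bounds will come from the dynamic programming operator
\begin{align*}
\Hc_i\psi(y)=-\gamma g(y)+R_i\psi(y)
&+\max_{q,\;0\leq\ell\leq\bar\ell}\lambda_i^b(q)\big[\psi_i(y+\ell)-\psi_i(y)+h_i^q\ell\big]\\
&+\max_{q,\;0\leq\ell\leq\bar\ell}\lambda_i^a(q)\big[\psi_i(y-\ell)-\psi_i(y)+h_i^q\ell\big].
\end{align*}
We call the two maxima the bid term and the ask term.

\begin{Lemma}\label{verif}
Let $\psi=(\psi_i)$ be continuous. Assume that $\psi$ is bounded, or that $g(y)=y^2$ and $\psi$
has at most quadratic growth. If $\Hc_i\psi\leq c_i$ on $\R$ for some constants $c_i$, then
$\Lambda^w\leq\sum_i\pi_ic_i$. If moreover
\begin{equation}\label{impulse}
\psi_i(y+e)\leq\psi_i(y)+k_i|e|
\end{equation}
for every market order $e$ permitted at $y$, then $\Lambda\leq\sum_i\pi_ic_i$.
\end{Lemma}

\begin{proof}
By \eqref{impulse}, market orders do not increase $G_t+\psi_{I_t}(Y_t)$. Dynkin's formula and
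the ergodicity of $I$ thus give
\[
\Eb[G_t]+\Eb[\psi_{I_t}(Y_t)]\leq t\sum_i\pi_ic_i+C .
\]
The rate of revenue is bounded, so $J_T\leq\Eb[G_t]+C(T-t)$ for $t\leq T$. The constants do not
depend on the strategy. If $\psi$ is bounded, take $t=T$. Otherwise, it is enough to consider
strategies with $J_T\geq0$. For these $\Eb\int_0^TY_t^2dt\leq CT$, and we take
$t\in[T-\sqrt T,T]$ such that $\Eb[Y_t^2]\leq C\sqrt T$.
\end{proof}

\section{Symmetric order books}

\subsection{The bound}

In this section $\lambda_i^b(q)=\lambda_i^a(q)=:\lambda_i^q$, as in the computations of
\cite{GP}. Let $\bar\lambda_i=\max_q\lambda_i^q$, and let $\mu_i^q=\lambda_i^qh_i^q$ be the rate
of revenue of one posted share. Define
\[
\kappa=1+K,\qquad
\kappa_0=3+\max_i\frac{\bar\lambda_ik_i}{\mu_i^0}\;\geq\;4,\qquad
s=\max_{i,p,q}\frac{\mu_i^p-\mu_i^q}{\lambda_i^p+\lambda_i^q}\;\geq\;0 .
\]
We use the following assumption.

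\medskip
\noindent\textbf{(H)} \ Either $s\leq\min_ik_i$, or only market orders which do not increase
$|Y|$ are permitted.
\medskip

\noindent An agent who uses different quotes on the two sides may profit from already holding a
position. The number $s$ bounds this profit per share, and the first alternative says that it
does not cover the cost of a market order.

\begin{Theorem}\label{thmsym}
Let the book be symmetric and assume {\bf (H)}.
\begin{enumerate}
\item[(i)] For every penalty $g$ as above,
$\Lambda(\gamma,\bar\ell)\leq\Lambda^w(\gamma/\kappa,\kappa_0\bar\ell)$.
\item[(ii)] If $g(y)=y^2$, then $\Lambda\leq\max(\kappa,\kappa_0)\Lambda^w$. Moreover
\[
\Lambda\leq(1+K)\,\Lambda^w
\]
whenever
\begin{equation}\label{threshold}
\kappa\geq\kappa_0\qquad\mbox{or}\qquad
\gamma\kappa\bar\ell\geq\max_i(\lambda+2\bar\lambda_i)k_i .
\end{equation}
\end{enumerate}
\end{Theorem}

Part (i) is a statement of resource augmentation, in the spirit of \cite{ST}: a weaker penalty
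and larger limit orders can replace market orders. Because quotes and sizes are chosen jointly,
we cannot rely on concavity of the value function. The proof uses instead the freedom to
exchange the two quotes.

\subsection{An auxiliary dynamic programming equation}

Fix $B>0$ and $\gamma'>0$, and put $f=\gamma'g$. Consider an agent without market orders, whose
absolute inventory $x$ stays in $[0,B]$. On one side she posts an order which turns her position
into one of the opposite sign. On the other side she posts an order which extends it. The
corresponding operators are
\begin{align*}
\Tc_i\varphi(x)&=\max_{q,\;z\in[0,B]}
\big\{\lambda_i^q[\varphi_i(z)-\varphi_i(x)]+\mu_i^q(z+x)\big\},\\
\Ec_i\varphi(x)&=\max_{q,\;z\in[x,B]}
\big\{\lambda_i^q[\varphi_i(z)-\varphi_i(x)]+\mu_i^q(z-x)\big\}\;\geq\;0 .
\end{align*}
Following the usual vanishing discount method (see \cite{ABFGM}), we consider for $\beta>0$ the
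system
\begin{equation}\label{aux}
\beta\varphi_i=-f+R_i\varphi+\Tc_i\varphi+\Ec_i\varphi\quad\mbox{on }[0,B],\qquad i\in\I .
\end{equation}

\begin{Lemma}\label{lemaux}
System \eqref{aux} has a continuous solution, and for $0\leq z\leq x\leq B$,
\begin{equation}\label{osc}
-s(x-z)\;\leq\;\varphi_i(z)-\varphi_i(x)\;\leq\;f(x)/\nu .
\end{equation}
Moreover, with $c_i=\beta\varphi_i(0)$ and $C=sB+f(B)/\nu$,
\begin{equation}\label{ci}
|\beta\varphi_i-c_i|\leq C\beta,\qquad \sum_i\pi_ic_i\leq\Lambda^w(\gamma',2B)+C\beta .
\end{equation}
Assumption {\bf (H)} is not needed here.
\end{Lemma}

\begin{proof}
Let $\Omega=\lambda+2\max_i\bar\lambda_i$. The map
$\varphi\mapsto(\beta+\Omega)^{-1}(-f+\Omega\varphi+R\varphi+\Tc\varphi+\Ec\varphi)$ preserves
continuity and order. Adding a constant to $\varphi$ adds $\Omega/(\beta+\Omega)$ times this
constant to its image. It is therefore a contraction, and its fixed point solves \eqref{aux}.

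\textit{Upper bound in \eqref{osc}.} Suppose that $\varphi_i(z)-\varphi_i(x)-f(x)/\nu$ has a
positive maximum over $i$ and $z\leq x$. Take a maximizer, and put
$D=\varphi_i(z)-\varphi_i(x)>f(x)/\nu$. For every $z'\in[0,B]$ we have
$\varphi_i(z')-\varphi_i(z'\vee x)\leq D$, by maximality if $z'\leq x$ and trivially otherwise.
Using the target $z'$ in $\Tc$ and the target $z'\vee x$ in $\Ec$, we get for every $q$ and $z'$
\begin{align}
\Tc_i\varphi(x)&\geq\lambda_i^q[\varphi_i(z')-\varphi_i(z)]+\mu_i^q(z'+x)+\nu D,\label{T}\\
\Ec_i\varphi(x)&\geq\lambda_i^q[\varphi_i(z')-\varphi_i(z)]+\mu_i^q(z'-x).\label{E}
\end{align}
Let $(p,z_1)$ attain $\Tc_i\varphi(z)$ and let $(q,z_2)$ attain $\Ec_i\varphi(z)$. Insert the
pair with the larger value of $\mu_i$ in \eqref{T}, and the other pair in \eqref{E}. This gives
\[
(\Tc_i+\Ec_i)\varphi(x)-(\Tc_i+\Ec_i)\varphi(z)
\;\geq\;\nu D+|\mu_i^p-\mu_i^q|\,x-(\mu_i^p-\mu_i^q)z\;\geq\;\nu D .
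\]
Maximality in $i$ gives $R_i\varphi(z)\leq R_i\varphi(x)$. Subtracting \eqref{aux} at $x$ from
\eqref{aux} at $z$, we find $\beta D\leq f(x)-f(z)-\nu D<0$, a contradiction.

\textit{Lower bound in \eqref{osc}.} Fix $z\leq x$, let $i$ maximize
$D=\varphi_i(x)-\varphi_i(z)$, and suppose that $D>s(x-z)$. The quotes $p,q$ and the targets
which are optimal at $x$ are admissible at $z$. Hence
\[
(\Tc_i+\Ec_i)\varphi(z)-(\Tc_i+\Ec_i)\varphi(x)
\geq(\lambda_i^p+\lambda_i^q)D-(\mu_i^p-\mu_i^q)(x-z)\geq0 .
\]
Since $R_i\varphi(x)\leq R_i\varphi(z)$ and $f(x)\geq f(z)$, equation \eqref{aux} gives
$\beta D\leq0$, again a contradiction.

The first part of \eqref{ci} follows from \eqref{osc}. Borel maximizers in $\Tc$ and $\Ec$
define a feedback strategy without market orders, with $|Y|\leq B$ and sizes at most $2B$. (At
$Y=0$ the two operators are assigned to the two sides arbitrarily.) By Dynkin's formula for the
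bounded function $\varphi_i(|y|)$, its criterion with penalty $f$ equals
$\Eb\int_0^T\beta\varphi_{I_t}(|Y_t|)dt+O(1)$. This proves the second part of \eqref{ci}.
\end{proof}

\subsection{Proof of Theorem \ref{thmsym}}

We apply Lemma \ref{lemaux} with $\gamma'=\gamma/\kappa$, so that $\gamma g=(1+K)f$. The value
of $B$ is chosen below.

\medskip\noindent\textbf{\emph{Step 1: adding market orders.}} For $x\in[0,B]$, put
\[
\chi_i(x)=\max_{0\leq z\leq x}\big[\varphi_i(z)-k_i(x-z)\big].
\]
By \eqref{osc}, $\varphi_i\leq\chi_i\leq\varphi_i+f/\nu$, and so
$R_i\chi\leq R_i\varphi+Kf$.

Let $z'\leq z$ attain $\chi_i(z)$. By \eqref{hk},
$\chi_i(z)+h_i^qz\leq\varphi_i(z')+h_i^qz'$. Together with $\chi_i(x)\geq\varphi_i(x)$, this
gives $\Tc_i\chi\leq\Tc_i\varphi$. The same argument bounds the term of $\Ec_i\chi(x)$ with
target $z$ by $\Ec_i\varphi(x)$ when $z'\geq x$. When $z'<x$, we have
$\chi_i(z)\leq\chi_i(x)-k_i(z-x)$, and this term is nonpositive. Thus
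$\Ec_i\chi\leq\Ec_i\varphi$ as well. From \eqref{aux} and \eqref{ci} we conclude that
\begin{equation}\label{super}
-\gamma g+R_i\chi+\Tc_i\chi+\Ec_i\chi\leq c_i+C\beta\quad\mbox{on }[0,B].
\end{equation}
We also have, for $z\leq x$,
\begin{equation}\label{lip}
-s(x-z)\leq\chi_i(z)-\chi_i(x)\leq k_i(x-z).
\end{equation}
The right inequality is immediate from the definition. For the left one, let $z'$ attain
$\chi_i(x)$. If $z'\leq z$, then $\chi_i(x)\leq\chi_i(z)$. Otherwise, by \eqref{osc},
$\chi_i(x)\leq\varphi_i(z')\leq\chi_i(z)+s(x-z)$.

\medskip\noindent\textbf{\emph{Step 2: from a size limit to a position limit.}} Take
$B=\kappa_0\bar\ell/2\geq2\bar\ell$ and $\psi_i(y)=\chi_i(|y|\wedge B)$. By \eqref{lip} and
\textbf{(H)}, $\psi$ satisfies \eqref{impulse}. We claim that $\Hc_i\psi\leq c_i+C\beta$.

By symmetry let $y\geq0$, and drop the index $i$. Consider an ask order $(p,\ell)$ and a bid
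order $(q,\ell')$, and put
\[
x=y\wedge B,\qquad z=|y-\ell|\wedge B,\qquad z'=(y+\ell')\wedge B .
\]
Since $g(y)\geq g(x)$, the claim follows from \eqref{super} once we show that
\begin{equation}\label{claim}
\lambda^p[\chi(z)-\chi(x)]+\mu^p\ell+\lambda^q[\chi(z')-\chi(x)]+\mu^q\ell'
\leq\Tc\chi(x)+\Ec\chi(x).
\end{equation}
Using $(p,z)$ in $\Tc$ and $(q,z')$ in $\Ec$, we see that \eqref{claim} holds if
\[
\Delta:=\mu^p(x+z-\ell)+\mu^q(z'-x-\ell')\geq0 .
\]
Note that $x+z\geq\ell$. If $y+\ell'\leq B$, the second bracket vanishes and $\Delta\geq0$.
Suppose now that $y+\ell'>B$, so that $z'=B$ and $x\geq B-\bar\ell\geq\bar\ell$. If
$\mu^p\geq\mu^q$, then $\Delta\geq\mu^q(B+z-\ell-\ell')\geq0$.

There remains the case $\mu^p<\mu^q$. As there are only two quotes, $\mu^q\geq\mu^0$. Since
$x-\bar\ell\leq z\leq x$, inequality \eqref{lip} and the definition of $\kappa_0$ give
\[
\lambda^p[\chi(z)-\chi(x)]+\mu^p\ell+\mu^q\ell'
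\leq(\bar\lambda k+2\mu^q)\bar\ell\leq\mu^q(\kappa_0-1)\bar\ell\leq\mu^q(B+x).
\]
The left side of \eqref{claim} is then at most the term of $\Tc\chi(x)$ with quote $q$ and
target $B$. As $\Ec\chi\geq0$, the claim is proved.

Lemma \ref{verif} and \eqref{ci} yield
$\Lambda(\gamma,\bar\ell)\leq\Lambda^w(\gamma/\kappa,\kappa_0\bar\ell)+2C\beta$. Letting
$\beta\to0$ proves (i). Now $\Lambda^w$ is nonincreasing in $\gamma$ and nondecreasing in
$\bar\ell$. For $g(y)=y^2$, the scaling \eqref{scaling} therefore gives
$\Lambda\leq\max(\kappa,\kappa_0)\Lambda^w$.

\medskip\noindent\textbf{\emph{Step 3: strong penalties.}} Let $g(y)=y^2$ and assume the second
condition in \eqref{threshold}. We now take $B=\kappa\bar\ell/2$ and
\[
\psi_i(y)=\chi_i(|y|\wedge B)-k_i(|y|-B)^+,
\]
which again satisfies \eqref{impulse}. By \eqref{hk}, for all $y'\in\R$,
\[
\psi_i(y')+h_i^q|y'|\leq\chi_i(z)+h_i^qz,\qquad\mbox{where }z=|y'|\wedge B .
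\]
For $0\leq y\leq B$, the ask and bid terms are thus at most $\Tc_i\chi(y)$ and
$\Ec_i\chi(y)$, and \eqref{super} applies. For $y=B+d$ with $d>0$, the bid term is zero, the ask
term is at most $\Tc_i\chi(B)+2\bar\lambda_ik_id$, and
$R_i\psi(y)\leq R_i\chi(B)+\lambda k_id$. These increments are absorbed by
$\gamma(y^2-B^2)\geq\gamma\kappa\bar\ell d$. Hence $\Hc_i\psi\leq c_i+C\beta$ on $\R$. As
before, $\Lambda\leq\Lambda^w(\gamma/\kappa,\kappa\bar\ell)=\kappa\Lambda^w$. \qed

\subsection{Optimality of the constant}

\begin{Proposition}\label{sharp}
Let $g(y)=y^2$, and fix $\lambda$, $\nu$, the tick size, the fees and the size limits. For every
$c<1+K$, there are a symmetric book and a penalty $\gamma$ which satisfy $s\leq\min_ik_i$ and
\eqref{threshold}, and for which $\Lambda>c\Lambda^w$.
\end{Proposition}

\begin{proof}
Let $n$ be large, $\I=\{1,2,n\}$, $\rho_{12}=\rho_{n1}=1$ and
$\rho_{2n}=1-\rho_{21}=n^{-1/2}$. All best quotes have intensity $\nu$, and all improved quotes
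have intensity $\nu'=(1+1/n)\nu$. Put
\[
h=h_n^0,\qquad x=\min(\bar\ell/2,\bar e),\qquad \gamma=\frac{(2\nu+\lambda)h}{2x}.
\]
For large $n$ we have $|\mu_i^1-\mu_i^0|=\nu|h_i^1/n-\delta|\leq\nu\delta$, so that
$s\leq\delta/2\leq\min_ik_i$. The second condition in \eqref{threshold} also holds, because
$\kappa>1$ and $k_n/h\to1$. Note that $\pi_nh\to\infty$. Below, $C$ does not depend on $n$.

With market orders, let the agent quote only in state $n$, at the best quotes, with sizes $x-Y$
at the bid and $x+Y$ at the ask. She liquidates when the spread returns to one tick. In state
$n$ her rate of revenue is $2\nu hx$. She has $|Y|=x$ for a fraction $2\nu/(2\nu+\lambda)$ of
the time spent there, and is flat otherwise. Thus
\[
\Lambda\geq\pi_n\nu hx-C .
\]

To bound $\Lambda^w$, fix $0<\theta<1/\nu$ and put
\[
\psi_1=\psi_2=-\gamma\theta y^2,\qquad\psi_n=-\gamma\theta'y^2,\qquad
\theta'=\frac{1+\lambda\theta}{2\nu'+\lambda}.
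\]
In states $1$ and $2$, only the side which reduces $|y|$ can increase $\psi$. Hence, for large
$n$,
\[
\Hc_i\psi(y)\leq-\gamma\big(1-\nu'\theta-\lambda\theta n^{-1/2}\big)y^2+C\leq C .
\]
In state $n$, maximizing over all real targets bounds the bid and ask terms by
$\nu'[\gamma\theta'y^2\mp hy+h^2/(4\gamma\theta')]$. The terms in $y$ and $y^2$ then cancel, and
\[
\Hc_n\psi\leq\frac{\nu'h^2}{2\gamma\theta'}=(1+o(1))\frac{\nu hx}{1+\lambda\theta}.
\]
By Lemma \ref{verif}, $\liminf_n\Lambda/\Lambda^w\geq1+\lambda\theta$. We conclude by letting
$\theta\uparrow1/\nu$.
\end{proof}

\begin{Remark}
When both conditions in \eqref{threshold} fail, that is, for a slow clock and a weak penalty,
Theorem \ref{thmsym} gives only the factor $\kappa_0$. We do not know whether $1+K$ remains
valid there, nor whether it remains valid without \textbf{(H)}.
\end{Remark}

\section{General order books}

From now on $g(y)=y^2$, all market orders are permitted, and the two sides may differ. We assume
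instead that limit orders are not executed faster than the clock ticks:
\begin{equation}\label{range}
\nu\leq\lambda_i^b(q)\leq\lambda,\qquad\nu\leq\lambda_i^a(q)\leq\lambda
\qquad\mbox{for all }i,q .
\end{equation}
This is natural for the estimators of \cite{GP}, which count at most one execution per tick for
each quote.

\begin{Theorem}\label{thmgen}
Fix the tick size, the fees and the size limits.
\begin{enumerate}
\item[(i)] For every book satisfying \eqref{range} and every $\gamma>0$,
\[
\Lambda\leq344\,K^{3/2}\Lambda^w .
\]
If the book is also symmetric, then $\Lambda\leq10K\Lambda^w$.
\item[(ii)] For all $\lambda$ and $\nu$ with $K\geq2$, there are a book satisfying \eqref{range},
with four values of the spread, and a penalty $\gamma$ such that
\[
\Lambda\geq\frac{K^{3/2}}{5000}\,\Lambda^w .
\]
\end{enumerate}
\end{Theorem}

We have not tried to optimize the numerical constants. We shall use the inequality
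$z^2\geq\frac12(z-y)^2-y^2$ and its consequence, for $\theta>0$,
\begin{equation}\label{elem}
h\ell+\theta y^2-\theta(y\pm\ell)^2\leq2\theta y^2+\frac{h^2}{2\theta}.
\end{equation}

\subsection{An upper bound with market orders}

For $h\geq0$, put
\begin{equation}\label{Phi}
\Phi(h)=\max_{0\leq\ell\leq\bar\ell}\Big(h\ell-\frac{\gamma\ell^2}{10\lambda}\Big)
\leq\min\Big(h\bar\ell,\frac{5\lambda h^2}{2\gamma}\Big).
\end{equation}

\begin{Lemma}\label{upper}
Under \eqref{range},
\[
\Lambda\leq\sum_i\pi_i\max_q\lambda_i^b(q)\Phi(h_i^q)
+\sum_i\pi_i\max_q\lambda_i^a(q)\Phi(h_i^q).
\]
\end{Lemma}

\begin{proof}
Let $\theta=\gamma/(5\lambda)$ and $\psi_i(y)=\max_{z\in\R}[-\theta z^2-k_i|y-z|]$. This
function satisfies \eqref{impulse} and $-\theta y^2\leq\psi_i(y)\leq0$. In particular
$R_i\psi(y)\leq\lambda\theta y^2$.

Let $z$ attain $\psi_i(y+\ell)$ and put $\ell'=\min(\ell,(z-y)^+)$. Then
$\ell-\ell'\leq|y+\ell-z|$ and $z^2\geq\ell'^2/2-y^2$. By \eqref{hk},
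\[
\psi_i(y+\ell)+h_i^q\ell\leq-\theta z^2+h_i^q\ell'\leq\theta y^2+\Phi(h_i^q).
\]
The bid term is therefore at most $2\lambda\theta y^2+\max_q\lambda_i^b(q)\Phi(h_i^q)$, and the
ask term is bounded likewise. The terms in $y^2$ add up to $5\lambda\theta y^2=\gamma y^2$, and
Lemma \ref{verif} applies.
\end{proof}

This already proves the second assertion of Theorem \ref{thmgen}(i). For a symmetric book, apply
Lemma \ref{lemaux} with $\gamma'=\gamma$ and $B=\bar\ell/2$. Average \eqref{aux} at $x=0$ under
$\pi$, use \eqref{osc} and \eqref{ci}, and let $\beta\to0$. We obtain
\[
\Lambda^w\geq2\sum_i\pi_i\max_{q,\;0\leq x\leq\bar\ell/2}
\lambda_i^q\Big(h_i^qx-\frac{\gamma x^2}{\nu}\Big)
\geq\frac{2}{10K}\sum_i\pi_i\max_q\lambda_i^q\Phi(h_i^q)\geq\frac{\Lambda}{10K},
\]
where the middle inequality comes from the choice $x=\ell/(10K)$.

\subsection{A strategy without market orders}

We now prove the first assertion of Theorem \ref{thmgen}(i). Exchanging the two sides if
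necessary, we may assume that the first sum in Lemma \ref{upper} is the larger one. In state $i$
the agent will use a bid quote which attains the maximum in that sum, with intensity $b_i$ and
gain per share $h_i$. Thus
\begin{equation}\label{onesided}
\Lambda\leq2\sum_i\pi_ib_i\Phi(h_i).
\end{equation}
At the ask she always uses the best quote. It remains to choose the sizes. We do so by
superposing strategies which trade a single unit, a device borrowed from inventory theory and
singular control \cite{MT,GT}.

Fix a level $\eta>0$ and let $A=\{i:h_i\geq\eta\}$. Call a bid execution \textit{good} if it
occurs while $I\in A$. Let $\omega_i$ be the probability, starting from state $i$, that an ask
execution comes before the next good one. We single out the states from which another good
execution is very likely to come first:
\[
A'=\{i\in A:\omega_i\leq\bar\omega\},\qquad\bar\omega=\frac1{4\sqrt K}\leq\frac14 .
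\]
Each of the two units below forms a finite Markov chain together with $I$, so all the long-run
rates that we use exist.

\medskip\noindent\textbf{\emph{The long unit.}} When flat, it buys one share at a good execution.
It sells this share at the next ask execution. We charge it $\nu\eta/2$ per unit of time while
its position is open, and denote by $u(\eta)$ its long-run rate of net gain.

The mean holding time is at most $1/\nu$. A purchase in state $i$ therefore has expected net
gain at least $h_i-\eta/2\geq h_i/2\geq\eta/2$. Each round trip contains exactly one good
execution which is followed by an ask execution before any other good one. Hence round trips
occur at rate $\sum_{i\in A}\pi_ib_i\omega_i$, and
\begin{equation}\label{u1}
u(\eta)\geq\frac{\eta}{8\sqrt K}\sum_{i\in A\setminus A'}\pi_ib_i .
\end{equation}
We need a second estimate. For $i\in A$, let $p_i$ be the long-run fraction of time during which
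$I=i$ and the unit is flat. The balance equation of this state gives
$(\lambda+b_i)p_i\geq\nu(\pi_i-p_i)$, so $p_i\geq\pi_i/(3K)$ by \eqref{range}. Thus
\begin{equation}\label{u2}
u(\eta)\geq\frac1{6K}\sum_{i\in A}\pi_ib_ih_i .
\end{equation}

\noindent\textbf{\emph{The short unit.}} When flat, it sells one share at an ask execution which
occurs while $I\in A'$. It buys the share back at the next good execution, unless another ask
execution comes first. In that case it gives up, and buys back at the following bid execution,
good or not. We charge it $\nu\sqrt K\eta/2$ per unit of time while its position is open, and
denote by $v(\eta)$ its long-run rate of net gain.

Consider a sale in state $i\in A'$. The ask intensity is at least $\nu$, so the mean time until
the next good execution or ask execution is at most $\omega_i/\nu$. The unit gives up with
probability $\omega_i$, and then waits a further mean time of at most $1/\nu$. The mean holding
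time is thus at most $2\bar\omega/\nu$, and the expected net gain is at least
\[
(1-\bar\omega)\eta-\bar\omega\sqrt K\eta\geq\eta/2 .
\]
Let $m$ be the long-run rate of sales. The unit is short for a fraction at most
$2\bar\omega m/\nu$ of the time, so $m\geq\nu\big(\pi(A')-2\bar\omega m/\nu\big)$. This gives
$m\geq\frac23\nu\pi(A')$. Since $b_i\leq\lambda$,
\begin{equation}\label{v}
v(\eta)\geq\frac{\eta}{3K}\sum_{i\in A'}\pi_ib_i .
\end{equation}
Combining \eqref{u1} and \eqref{v} removes the set $A'$:
\begin{equation}\label{key}
u(\eta)+\sqrt K\,v(\eta)\geq\frac{\eta}{8\sqrt K}\sum_{i:\,h_i\geq\eta}\pi_ib_i .
\end{equation}

\noindent\textbf{\emph{Superposition.}} Let $U_t^\eta$ and $V_t^\eta$ be the indicators that the
long and short units of level $\eta$ are open. Put $\eta_0=2\gamma\bar\ell/(\nu\sqrt K)$ and
\[
Y_t=\frac{\nu}{4\gamma}\int_0^{\eta_0}U_t^\eta\,d\eta
-\frac{\nu\sqrt K}{4\gamma}\int_0^{\eta_0}V_t^\eta\,d\eta .
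\]
Every unit buys only at bid executions and sells only at ask executions, and each of the two
terms lies in $[0,\bar\ell/2]$. So $Y$ is the inventory of an admissible strategy without market
orders, and its revenue is the corresponding weighted integral of the revenues of the units. A
subset $D$ of $\R_+$ of Lebesgue measure $|D|$ satisfies $|D|^2\leq2\int_D\eta\,d\eta$. Hence
\[
\gamma Y_t^2\leq\frac{\nu}{4\gamma}\int_0^{\eta_0}\frac{\nu\eta}{2}\,U_t^\eta\,d\eta
+\frac{\nu\sqrt K}{4\gamma}\int_0^{\eta_0}\frac{\nu\sqrt K\eta}{2}\,V_t^\eta\,d\eta ,
\]
which means that the charges cover the true penalty. It follows that
\[
\Lambda^w\geq\frac{\nu}{4\gamma}\int_0^{\eta_0}\big(u(\eta)+\sqrt K\,v(\eta)\big)\,d\eta .
\]
Inserting \eqref{key}, and alternatively \eqref{u2} together with $v\geq0$, we get the two bounds
\[
\Lambda^w\geq\frac{\nu}{64\gamma\sqrt K}\sum_{h_i\leq\eta_0}\pi_ib_ih_i^2,
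\qquad
\Lambda^w\geq\frac{\bar\ell}{12K^{3/2}}\sum_{h_i>\eta_0}\pi_ib_ih_i .
\]
Finally, by \eqref{onesided} and \eqref{Phi},
\[
\Lambda\leq\frac{5\lambda}{\gamma}\sum_{h_i\leq\eta_0}\pi_ib_ih_i^2
+2\bar\ell\sum_{h_i>\eta_0}\pi_ib_ih_i\leq(320+24)K^{3/2}\Lambda^w .
\]
This completes the proof of Theorem \ref{thmgen}(i). \qed

\subsection{Bursts of one-sided order flow}

We prove Theorem \ref{thmgen}(ii). Let $n$ be large, $\I=\{1,2,3,n\}$, $\omega=K^{-1/2}$, and
\[
\rho_{12}=1,\quad\rho_{2n}=1-\rho_{21}=\frac1K,\quad
\rho_{n3}=\rho_{3n}=1-\omega,\quad\rho_{n1}=\rho_{31}=\omega .
\]
The spread alternates between one and two ticks in calm periods. During bursts, which last
$\sqrt K$ ticks of the clock on average, it alternates between $n$ and three ticks. All best
quotes have intensity $\nu$, except that $\lambda_n^b(0)=\lambda/2$. Improving a quote doubles
its intensity. As $K\geq2$, condition \eqref{range} holds. With $w=\pi_3+\pi_n$, the balance
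equations give $\pi_2=\sqrt Kw$ and $\pi_n\geq w/2$. Put
\[
h=h_n^0,\qquad x=\min(\bar\ell,\bar e),\qquad\gamma=\frac{\lambda h}{2x}.
\]
Then $h^2/\gamma\to\infty$ as $n\to\infty$, while $w$ and the constants $C$ below do not depend
on $n$.

\medskip\noindent\textbf{\emph{With market orders.}} When flat in state $n$, the agent posts $x$
shares at the best bid. If she is executed, she sells them at market at the next tick, when the
spread is at most $3\delta$. She holds the position for a fraction $\pi_n/3$ of the time, and
trades at rate $\lambda\pi_n/3$. Therefore
\begin{equation}\label{exlow}
\Lambda\geq\frac{\pi_n}{3}(\lambda hx-\gamma x^2)-C\geq\frac{w\lambda^2h^2}{24\gamma}-C .
\end{equation}

\noindent\textbf{\emph{Without market orders.}} Let $\theta=\gamma/(6\nu)$,
$\theta'=\omega\theta/8$, and
\[
\psi_1=\psi_2=-\theta y^2,\qquad\psi_3=\psi_n=-hy-\theta'y^2 .
\]
In states $1$ and $2$, the bid and ask terms add up to at most $4\nu\theta y^2+C$. Moreover
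$R_1\psi=0$, and
\[
R_2\psi\leq\nu(\theta y^2-hy)\leq2\nu\theta y^2+\frac{\nu h^2}{4\theta}.
\]
Hence $\Hc_1\psi\leq C$ and $\Hc_2\psi\leq\nu h^2/(4\theta)+C$.

In states $3$ and $n$, the linear part of $\psi$ offsets the revenue of any purchase, so the bid
term is at most $\lambda\theta'y^2$. By \eqref{elem} with $2h$ in place of $h$, the ask term is
at most $4\nu\theta'y^2+4\nu h^2/\theta'$. Finally,
\[
R_i\psi=\lambda\omega(hy-\theta y^2+\theta'y^2)
\leq\frac{\lambda\omega h^2}{2\theta}-\frac{\lambda\omega\theta}{2}y^2+\lambda\theta'y^2 .
\]
Since $(2\lambda+4\nu)\theta'\leq4\lambda\theta'=\lambda\omega\theta/2$, we obtain
\[
\Hc_i\psi\leq\frac{\lambda\omega h^2}{2\theta}+\frac{32\nu h^2}{\omega\theta}
=\frac{65}{2}\,\frac{\nu\sqrt Kh^2}{\theta},\qquad i\in\{3,n\}.
\]
Lemma \ref{verif} now gives
\begin{equation}\label{exup}
\Lambda^w\leq33\,\frac{w\nu\sqrt Kh^2}{\theta}+C=198\,\frac{w\nu^2\sqrt Kh^2}{\gamma}+C .
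\end{equation}
By \eqref{exlow} and \eqref{exup}, $\liminf_n\Lambda/\Lambda^w\geq K^{3/2}/4752$. \qed

\subsection{A fixed book under a fast clock}

The extremal books above were tailored to $\lambda$ and $\nu$. For a given book, symmetric or
not, the growth in $\lambda$ is exactly linear, provided that some fall of the spread pays for
the fees.

\begin{Proposition}\label{fixed}
Fix all parameters except $\lambda$ and $\gamma$. Assume that $(h_i^0-k_j)x>\eps$ for some
$i,j\in\I$, where $x=\min(\bar\ell,\bar e)$. Then there are $c,C>0$ such that, for all large
$\lambda$,
\[
c\lambda\leq\sup_{\gamma>0}\frac{\Lambda}{\Lambda^w}\leq C\lambda .
\]
\end{Proposition}

\begin{proof}
Let $\bar\nu$ be the largest execution intensity and $\bar h$ the largest gain per share. For
$\lambda\geq\bar\nu$, Lemma \ref{upper} gives $\Lambda\leq2\bar\nu\Phi(\bar h)$. Using the size
$\ell\nu\delta/(20\lambda\bar h)$ in \eqref{positive}, where $\ell$ attains $\Phi(\bar h)$, we
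get $\Lambda^w\geq\nu^2\delta^2\Phi(\bar h)/(40\lambda\bar h^2)$. This proves the upper bound.

For the lower bound, apply Lemma \ref{verif} to $-\gamma y^2/(4\bar\nu)$. By \eqref{elem},
$\Lambda^w\leq4\bar\nu^2\bar h^2/\gamma$ for every $\lambda$. With market orders, let the agent
post $x$ shares at the best bid whenever she is flat in state $i$, and sell them at market at the
next visit to $j$. Let $M$ bound the mean number of ticks needed to go from one state to another.
Each visit to $i$ produces an execution with probability at least $\nu/(\nu+\lambda)$. So a cycle
has mean length at most $M/\lambda+(1+\lambda/\nu)(M+1)/\lambda$, which stays bounded as
$\lambda\to\infty$. For $\gamma=\gamma_0\lambda$, its expected net gain is at least
$(h_i^0-k_j)x-\eps-\gamma_0Mx^2$, which is positive for a small fixed $\gamma_0$. Then $\Lambda$
stays bounded away from zero, while $\Lambda^w=O(1/\lambda)$.
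\end{proof}

\section{Numerical illustration}

We check the assumptions on the intensities estimated in \cite{GP} for the stock SOGN.PA. We
symmetrize them by averaging the two sides, and use the values $\delta=0.005$, $r=0.0008$,
$r'=0.0012$, $\eps=10^{-6}$ and $\bar\ell=\bar e=100$ of that paper. The results are in
Table \ref{tab}.

\begin{table}[h!]
\footnotesize
\begin{center}
\begin{tabular}{|l|cccccc|}
\hline
spread $i$ (ticks) & 1 & 2 & 3 & 4 & 5 & 6\\
\hline
$\lambda_i^0$ & 0.0629 & 0.0493 & 0.0410 & 0.0385 & 0.0444 & 0.0584\\
$\lambda_i^1$ & -- & 0.1062 & 0.0881 & 0.0876 & 0.0970 & 0.1229\\
$\bar\lambda_ik_i/\mu_i^0$ & 1.12 & 2.30 & 2.25 & 2.36 & 2.25 & 2.16\\
$|\mu_i^1-\mu_i^0|/(\lambda_i^1+\lambda_i^0)$ & -- & 0.0013 & 0.0004 & 0.0007 & 0.0015 & 0.0022\\
\hline
\end{tabular}
\end{center}
\caption{Quantities entering Theorem \ref{thmsym}, rounded. Intensities are in second$^{-1}$.}
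\label{tab}
\end{table}

\noindent\textbf{\emph{Validity of the assumptions.}} We find $s\approx0.0022$, which is below
$\min_ik_i=0.0037$. So \textbf{(H)} holds with no restriction on market orders. Next,
$\kappa_0\approx5.4$. The hourly clock intensities reported in \cite{GP} range from $0.377$ to
$2.113$ per second. Holding the clock at any of these values gives $1+K$ between about $11$ and
$56$, so \eqref{threshold} holds for every $\gamma$ and $\bar\ell$. Condition \eqref{range} and
the assumption of Proposition \ref{fixed} hold too.

\medskip\noindent\textbf{\emph{Interpretation.}} For the value $\lambda=1$ used in the tests of
\cite{GP}, Theorem \ref{thmsym} gives a factor of about $27$. This is a worst case over all
transition matrices and penalties, and it is far above the gains observed in those tests. On the
other hand, Proposition \ref{fixed} shows that a small gain is not a property of this book alone.
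With the same transition matrix, execution intensities and fees, the ratio $\Lambda/\Lambda^w$
grows without bound when the clock speeds up and the penalty is raised in a suitable proportion.

\end{document}
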